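# The asymptotic error of optimal nonadaptive algorithms for univariate optimization with noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the minimum of a Wiener process on $[0,1]$ by the minimum of its conditional mean, given $n$ nonadaptive evaluations with independent Gaussian errors of fixed variance $\sigma^2>0$. The least possible error is known to have order $n^{-1/4}$. For the mean error and for each $L_p$ error, $1<p<\infty$, we prove that the least error divided by $\sqrt\sigma\,n^{-1/4}$ converges, and that the points of every asymptotically optimal algorithm have a specified limiting beta distribution. The limit is given by a variational formula. For the root mean-squared error it exceeds $0.684$, where the previous lower bound was about $0.071$. For the mean error we also show that no regular sequence of points is asymptotically optimal: repeated evaluation at $O(\sqrt n)$ sites does strictly better.

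**Keywords** Global optimization · Wiener process · Noisy information · Optimal design

## 1 Introduction

A probability model for the objective function allows one to ask how well a global optimization algorithm can perform on average. Under the Wiener measure, the best nonadaptive algorithms have error of order $n^{-1/2}$ after $n$ exact evaluations [15]. With independent Gaussian noise of variance $\sigma^2$, equispaced points give order $n^{-1/4}$ [9]. Calvin [8] proved that no nonadaptive algorithm has a better order; his lower bound on the root mean-squared error is about $0.071\sqrt\sigma\,n^{-1/4}$. Wang, Tan and Scarlett [19] later showed that the optimal mean error of adaptive algorithms is $n^{-1/2}$ up to logarithmic factors. We know of no improvement on [8] for nonadaptive algorithms.

A bound on the order does not say whether the normalized minimal error converges, where the points should be placed, or whether the known algorithms are optimal. We address these questions for fixed $\sigma>0$, with the minimum of the conditional mean as the estimate. We prove that the limit exists and that optimal points must be asymptotically beta distributed. The limit lies in $[0.677,0.990]$ for the mean error and in $[0.684,1.64]$ for the root mean-squared error. We do not obtain it in closed form. For the mean error, we evaluate the corresponding limit for the beta quantiles of [7] and prove that it is strictly larger than the optimal one.

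Section 2 sets up the problem, and Sect. 3 describes the conditional distribution. The main theorem is in Sect. 4. Section 5 gives explicit lower bounds, Sect. 6 treats regular sequences, and Sect. 7 shows that they can be improved.

## 2 Problem description

Let $f$ be a Wiener process on $[0,1]$, with minimum $f^*$ at $t^*$. The density of $t^*$ is $h(t)=1/(\pi\sqrt{t(1-t)})$. A nonadaptive algorithm chooses points $t_1,\dots,t_n$, with repetitions allowed, and observes $f(t_i)+\xi_i$. The $\xi_i$ are $N(0,\sigma^2)$, independent of each other and of $f$. Let $m$ be the conditional mean of $f$, let $\hat t$ be its first minimizer, and put $X=m(\hat t)-f^*$. Then

$$EX=E\big(f(\hat t)-f^*\big),\tag{1}$$

and no other choice of a point from the data has smaller mean error.

Set $\ell_1(x)=x$, and $\ell_p(x)=|x|^p$ for $1<p<\infty$. We study

$$e_{n,p}=\big(E\ell_p(X)\big)^{1/p}$$

and its infimum $e^{\rm opt}_{n,p}$ over the points. Randomizing the points cannot lower this infimum. The quantity bounded in Theorem 1 of [8] is $e_{n,2}$. A lower bound on $e_{n,1}$ applies to every $e_{n,p}$, and also to every $L_p$ norm of $f(A)-f^*$, for any point $A$ chosen from the data. A sequence of algorithms is *asymptotically optimal* if $e_{n,p}/e^{\rm opt}_{n,p}\to1$.

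The *regular sequence* for a density $\psi$ takes $t_i$ to be the $(i-1)/(n-1)$ quantile of $\psi$. For exact evaluations, regular sequences and independent random points were analyzed in [6] and [2]. In the noisy case, the normalized mean error of equispaced points tends to a constant $\gamma\in[1/2,3/2]$, and the $\mathrm{Beta}(3/5,3/5)$ density reduces it to about $0.958\gamma$; see [7,9] and the summary in [8]. These results do not give a sharp bound for arbitrary points, which may form clusters and gaps on the scale $n^{-1/2}$.

Below, $c$ denotes a positive constant whose value may change, and $\Rightarrow$ denotes convergence in law. Measures carry the vague topology.

## 3 The conditional distribution

A *design* on $[0,T]$ is a finite measure $\mu$. It yields the data $f(u)\mu(du)+Z(du)$, where $f$ is a Wiener process on $[0,T]$ and $Z$ is an independent Gaussian white noise with control measure $\mu$. An evaluation with noise variance $v$ is an atom of mass $1/v$. Random designs are independent of $f$. We keep the notation of Sect. 2. Adding mass to $\mu$ adds independent observations, so by (1) it cannot increase $EX$.

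With $T=\sqrt n/\sigma$, Brownian scaling turns an algorithm into a design of mass $T$, with error $X_T$:

$$\mu_T=\frac Tn\sum_{i=1}^n\delta_{Tt_i},\qquad E\ell_p(X_T)=\big(n^{1/4}\sigma^{-1/2}e_{n,p}\big)^p.\tag{2}$$

Conditioning adds $\int u^2d\mu$ to the Cameron–Martin form of $f$. Hence $f-m$ is a centered Gaussian process, independent of the data, whose covariance is the Green function

$$G(s,t)=\phi(s\wedge t)\chi(s\vee t),\qquad \phi'\chi-\phi\chi'=1 .$$

Here $\phi$ and $\chi$ solve $u''=u\mu$, with $\phi(0)=0$, $\chi(0)=1$ and $\chi'(T)=0$. Derivatives are taken from the right. Both functions are convex and nonnegative, $\phi$ increases, and $\chi$ is nonincreasing. For a nonzero locally finite measure on $\mathbb R$, we define $G$ by the same formula, using the positive solutions bounded at $-\infty$ and at $+\infty$. Put $g(s)=G(s,s)$, with a subscript $\mu$ when needed, and

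$$k_s(du)=G(s,u)\mu(du)+\chi(s)\delta_0(du),$$

omitting the last term on $\mathbb R$. Integration by parts shows that $k_s$ is a probability measure and that

$$\int|u-s|\,k_s(du)\le2g(s).\tag{3}$$

Since $\phi'\chi$ and $-\phi\chi'$ lie in $[0,1]$, the functions $g$ and $G(s,\cdot)$ are 1-Lipschitz. It also follows that

$$G(s,u)\le g(s),\qquad |\partial_s\log G(s,u)|\le \frac1{g(s)},\qquad (g(s)-r)\,\mu[s-r,s+r]\le1.\tag{4}$$

The conditional mean satisfies

$$m(s)-f^*=\int(f-f^*)\,dk_s+\int G(s,u)Z(du),\tag{5}$$

and the last term has variance at most $g(s)$.

Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$. Given $t^*$, the two sides of $f(t^*+\cdot)-f^*$ are independent Brownian meanders [10]. A meander of length $l$ has density $\sqrt{\pi l/2}/R(l)$ with respect to the Bessel law [12]. Consequently $f(t^*+\cdot)-f^*$ converges to $R$ in total variation on bounded intervals as $t^*,T-t^*\to\infty$. Also, by the Cauchy–Schwarz inequality,

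$$E\big[\Phi(f(t^*+\cdot)-f^*)\mid t^*\big]\le\tfrac\pi2\big(E\Phi(R)^2\big)^{1/2}\tag{6}$$

for nonnegative functionals $\Phi$ of the path on $[-t^*,T-t^*]$. This Bessel limit was used for exact evaluations in [3].

For a nonzero measure $\mu$ on $\mathbb R$, take $R$ and $Z$ independent and define

$$M_\mu(s)=\int R\,dk_s+\int G(s,u)Z(du),\qquad X(\mu)=\inf_sM_\mu(s).$$

If $\mu^{(r)}(A)=r\mu(rA)$, then Brownian scaling gives

$$X(\mu^{(r)})\overset d=r^{-1/2}X(\mu).\tag{7}$$

## 4 Asymptotic error

We state and prove the main theorem here. The three lemmas that it uses are at the end of the section.

Call a family of measures *spread* if, for one $\delta>0$, each member gives mass at least $\delta$ to every interval of length $1/\delta$ in its domain. By (4), $g$ is uniformly bounded on such a family. A random measure on $\mathbb R$ is *admissible* if it is stationary, has finite intensity $\lambda(\mu)=E\mu(0,1]$, and its realizations form a spread family. Define

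$$\kappa_p=\inf_{\mu\ {\rm admissible}}\lambda(\mu)^{1/4}\big(E\ell_p(X(\mu))\big)^{1/p}.\tag{8}$$

Lemma 2(iii), applied to the restrictions of $\mu$ to $[0,T]$, shows that these expectations are finite and nonnegative. By (7), it suffices to consider intensity one. Theorem 2 will show, without using Theorem 1, that $\kappa_p\ge\kappa_1\ge2^{-1/2}$.

**Theorem 1** *Fix $\sigma>0$ and $1\le p<\infty$. Let $a=(p+2)/(p+4)$ and $C_p=\pi^{-1/p}\mathcal B(a,a)^{(p+4)/(4p)}$, where $\mathcal B$ is the beta function. Then*

$$\lim_{n\to\infty}\frac{n^{1/4}}{\sqrt\sigma}\,e^{\rm opt}_{n,p}=C_p\kappa_p .$$

*For every asymptotically optimal sequence of algorithms, the empirical distribution of the points converges weakly to $\mathrm{Beta}(a,a)$.*

Numerically, $C_1\approx0.9585$ and $C_2\approx0.9678$.

The idea is to view the design from the minimizer, through $\mu_T^*=\mu_T(t^*+\cdot)$. Any limit of $\mu_T^*$ is stationary, however irregular the points are. The problem then separates into the local problem (8) and the choice of a density. Passing to stationary local limits is a method of Sandier and Serfaty [16] for energies with two scales.

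*Proof* We begin with the lower bound. Take a sequence of algorithms for which $E\ell_p(X_T)$ has a finite limit $\mathcal E$. For $K,\epsilon>0$,

$$E\big[\mu_T^*[-K,K];\ \epsilon\le t^*/T\le1-\epsilon\big]\le2K\max_{[\epsilon,1-\epsilon]}h,$$

so $\mu_T^*$ is tight. Along a subsequence, $(t^*/T,\mu_T^*)\Rightarrow(U,\mu)$ and the empirical distributions converge to some $\rho$.

For fixed $s$, the total variation distance between the laws of $t^*$ and $t^*+s$ tends to zero. Thus, for almost every $x$, the law of $\mu$ given $U=x$ is stationary. Let $\lambda(x)$ be its intensity. For nonnegative $\alpha\in C_c(0,1)$ and $\beta\in C_c(\mathbb R)$ with $\int\beta=1$,

$$E\Big[\frac{\alpha}{h}\Big(\frac{t^*}T\Big)\int\beta\,d\mu_T^*\Big]=\frac1T\iint\alpha(t/T)\beta(u-t)\,dt\,\mu_T(du)\to\int\alpha\,d\rho .$$

Fatou's lemma gives $\lambda(x)\,dx\le\rho(dx)$. In particular $\int\lambda\le1$.

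Write $\mu_\delta=\mu+\delta\,\mathrm{Leb}$, where Leb is Lebesgue measure. We claim that

$$\mathcal E\ge\limsup_{\delta\to0}E\ell_p(X(\mu_\delta)).\tag{9}$$

For $p=1$, add $\delta\,\mathrm{Leb}$ to $\mu_T$. This does not increase the mean error, and Lemma 2(iii) gives (9).

For $p>1$, Lemma 3 bounds $Eg(t^*)^{p/2}$. By Lemma 2(i), $\mu\ne0$ almost surely and $Eg_\mu(0)^{p/2}<\infty$. Lemma 2(ii) now gives $\mathcal E\ge E|X(\mu)|^p$ and $X(\mu_\delta)\Rightarrow X(\mu)$. Since $g_{\mu_\delta}\le g_\mu$, Lemma 1 with $q=p$ and $q=2p$ yields

$$E\big[(X(\mu_\delta)^+)^p;\ (X(\mu_\delta)^+)^p>K\big]\le cE\min\big\{g_\mu(0)^{p/2},\,g_\mu(0)^p/K\big\}.$$

The right side tends to zero as $K\to\infty$. The tail inequality of Lemma 1 passes to the weak limit $X(\mu_\delta)$ and controls its negative part. So the variables $|X(\mu_\delta)|^p$ are uniformly integrable, and (9) follows.

Given $U=x$, the measure $\mu_\delta$ is admissible with intensity $\lambda(x)+\delta$. By (8), (9), monotone convergence and Hölder's inequality,

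$$\mathcal E\ge\kappa_p^p\int_0^1h\lambda^{-p/4}\ge\kappa_p^p\Big(\int_0^1h^{4/(4+p)}\Big)^{(4+p)/4}=(C_p\kappa_p)^p.\tag{10}$$

Equality forces $\lambda$ to be the $\mathrm{Beta}(a,a)$ density, which we denote by $\psi$. Then $\rho(dx)=\psi(x)\,dx$, because both are probability measures. The second assertion therefore follows once the upper bound is proved.

For the upper bound, let $\mu$ be admissible with intensity one. Split $[0,T]$ into $J=\lceil\sqrt T\rceil$ equal blocks, and put $w_j=\int_{(j-1)/J}^{j/J}\psi$. On block $j$ use an independent copy of $\mu^{(r_j)}$, where $r_j^2=Jw_j$. Call the result $\tilde\mu_T$.

Its mass is $T\sum_jw_jA_j$, where the $A_j$ are independent averages of copies of $\mu$ over long intervals. They have mean one and are uniformly integrable, and $\max_jw_j\to0$. Hence the mass divided by $T$ tends to one in probability.

If the mass is at most $2T$, choose the $n$ points at the $i/n$ quantiles of the normalized $\tilde\mu_T$. Otherwise use equispaced points. In the first case, the distribution function of the design (2) is within $T/n\to0$ of that of $\tilde\mu_T$ normalized to mass $T$. Since $\inf\psi>0$, the designs are spread for large $n$. With probability tending to one, $t^*$ is far from the ends of its block. Thus $\mu_T^*\Rightarrow\mu^{(r)}$, where $r=\sqrt{\psi(U)}$ and $U$ has density $h$ and is independent of $\mu$. By Lemma 2(iii) and (7),

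$$E\ell_p(X_T)\to E\ell_p(X(\mu))\int_0^1h\psi^{-p/4}=C_p^p\,E\ell_p(X(\mu)).$$

Some realization of the points does at least as well as the average. Taking the infimum over $\mu$ completes the proof. □

**Lemma 1** *For every design, every $x\ge0$ and every $q\ge1$,*

$$P(X<-x)\le P(X>x),\qquad E(X^+)^q\le c_qEg(t^*)^{q/2}.$$

*For a fixed nonzero measure on $\mathbb R$, $E(X(\mu)^+)^q\le c_qg(0)^{q/2}$.*

*Proof* We have $X\ge m(\hat t)-f(\hat t)$, and the right side has a symmetric distribution. This proves the first inequality. Next, $X\le m(t^*)-f^*$. By (5), (6), Minkowski's inequality and (3), the $L_q$ norm of this bound given $t^*$ is at most

$$c\int|u-t^*|^{1/2}k_{t^*}(du)+c\sqrt{g(t^*)}\le c\sqrt{g(t^*)}.$$

The same estimate applies to $X(\mu)\le M_\mu(0)$. □

**Lemma 2** *Let $T\to\infty$, and let $\mu_T$ be possibly random designs with $\mu_T^*\Rightarrow\mu$.*

(i) *We have $g(t^*)\Rightarrow g_\mu(0)$, where $g_\mu(0)=\infty$ if $\mu=0$.*

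(ii) *If $\mu\ne0$ almost surely and $EX_T$ is bounded, then $X_T\Rightarrow X(\mu)$. Moreover, $X(\mu_\delta)\Rightarrow X(\mu)$ as $\delta\to0$.*

(iii) *If the designs are spread, then $E\ell_p(X_T)\to E\ell_p(X(\mu))$.*

*Proof* By conditioning and Skorokhod's representation, we may first consider fixed $t^*$ with $t^*,T-t^*\to\infty$, and fixed measures $\mu_T^*\to\mu$. Move the origin to $t^*$.

For each $r$ and large $T$, (3) and (4) give $1\le g(0)\mu_T^*[-r,r]+2g(0)/r$. So $g(0)\to\infty$ if $\mu=0$. If $\mu\ne0$, then (4) bounds $g(0)$, and the Lipschitz functions $G$ have locally uniform limit points. For any such limit, $G(s,\cdot)$ is a bounded solution of $-u''+u\mu=\delta_s$. The difference of two bounded solutions has a bounded convex absolute value, so it is constant, and hence zero. Therefore $G\to G_\mu$ locally uniformly, which proves (i).

It follows that $k_s$ converges vaguely. By (3), the measure $|u|^{1/2}k_s(du)$ has mass $O(K^{-1/2})$ outside $[-K,K]$. The covariances $\int G(s',u)k_s(du)$ of the noise term also converge. Together with (6) and the convergence to $R$, this shows that the finite-dimensional distributions of (5) converge to those of $M_\mu$.

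The logarithmic derivative bound in (4) gives $E|m(s)-m(s')|^2\le c|s-s'|^2$ on $[-L,L]$, and hence tightness. Let a superscript $L$ indicate that the minimum of $m$ or $M_\mu$ is restricted to $[-L,L]$. We have shown that $X_T^L\Rightarrow X^L(\mu)$. The same argument gives $X^L(\mu_\delta)\Rightarrow X^L(\mu)$.

Now return to the random setting, with $EX_T\le K$. If $X_T\ne X_T^L$, then $|\hat t-t^*|>L$. By (1), Markov's inequality and (6),

$$P(X_T\ne X_T^L)\le KL^{-1/4}+\tfrac\pi2P\Big(\inf_{|u|\ge L}R(u)\le L^{1/4}\Big)^{1/2}=:\epsilon(L),$$

and $\epsilon(L)\to0$. Since $X^L(\mu)\downarrow X(\mu)$, we obtain $X_T\Rightarrow X(\mu)$.

The same bound holds after adding $\delta\,\mathrm{Leb}$ to $\mu_T$. So the distribution functions of $X(\mu_\delta)$ and $X^L(\mu_\delta)$ differ by at most $\epsilon(L)$, uniformly in $\delta\ge0$. This proves (ii). For spread designs, Lemma 1 bounds all moments of $X_T$, and (iii) follows. □

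**Lemma 3** *For every deterministic design and every $p\ge1$, $E|X|^p\ge c_pEg(t^*)^{p/2}$, where $c_p>0$ depends only on $p$.*

*Proof* Fix $t\in(0,T]$ and write $g=g(t)\le t$. Let $I_t$ and $I_t'$ be the parts of $[0,T]$ within distance $g/2$ and $g/4$ of $t$. Put $\eta(u)=\sqrt g\,(1-2|u-t|/g)^+$. Then $\eta(0)=0$ and $\int\eta'^2\le4$, and (4) gives $\int\eta^2d\mu\le2$.

The shift $S:(f,Z)\mapsto(f-\eta,Z+\eta\mu)$ leaves the data unchanged. The Cameron–Martin formula gives $E\Phi=E[D\,\Phi\circ S]$, where

$$\log D=\int\eta'\,df-\int\eta\,dZ-\tfrac12\int\eta'^2-\tfrac12\int\eta^2d\mu .$$

The first integral is $2g^{-1/2}$ times a difference of two increments of $f$ within $I_t$. Hence, on $\{t^*\in I_t'\}$, (6) gives $E[\,|\log D|\mid t^*]\le c$. By Jensen's inequality, $E[1\wedge D\mid t^*]$ is bounded below on this event.

On the same event, the shifted function has its minimizer in $I_t$, and $X\circ S\ge X+\sqrt g/2$. Therefore

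$$2E\big[|X|^p;\,t^*\in I_t\big]\ge E\big[|X|^p+D|X\circ S|^p;\,t^*\in I_t'\big]\ge c\,g(t)^{p/2}P(t^*\in I_t').$$

Integrate against $dt/g(t)$, recalling that $g$ is 1-Lipschitz. If $t^*\in I_t$, then $\frac23g(t^*)\le g(t)\le2g(t^*)$, so the left side integrates to at most $6E|X|^p$. Every $t\in[t^*-g(t^*)/5,\,t^*]$ satisfies $t^*\in I_t'$, so the right side integrates to at least $cEg(t^*)^{p/2}$. □

## 5 Lower bound

**Theorem 2** *We have $\kappa_1\ge2^{-1/2}$. Moreover, for all $n\ge1$, $\sigma>0$ and $N\ge1+\sqrt n/\sigma$, every nonadaptive algorithm satisfies*

$$e_{n,1}\ge0.39\,N^{-1/2}-0.8\,N^{-1}.\tag{11}$$

With $N=\max\{16,\,1+\sqrt n/\sigma\}$, (11) exceeds the bound of [8] whenever $n\ge5\sigma^2$. Some restriction on $n/\sigma^2$ is needed in a bound proportional to $\sqrt\sigma$, since the error stays bounded as $\sigma\to\infty$.

The proof compares noisy evaluations with a much smaller number of exact evaluations at Poisson points.

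*Proof* Take a design with an atom at $T$, and let $b,\tau,W,\tilde m$ be as in Lemma 4 below. Let $\Pi$ be an independent Poisson process on $[0,T)$ with intensity $b$. By (13), $\tilde m(t)$ is the average over $\Pi$ of $W(\tau(u))$, where $u$ is the last point of $\Pi$ before $t$. The value $W(0)=0$ is used if there is no such point. Hence

$$\min\tilde m\ge E\Big[\min_{\{0\}\cup\tau(\Pi)}W\ \Big|\ W\Big].$$

Let $\nu$ be the image of $b(t)\,dt$ under $\tau$, and let $S\ge\max\{T,\sup\tau\}$. Put $W^*=\min_{[0,S]}W$ and $A_x=\{u\in[0,S]:W(u)-W^*\le x\}$. Then

$$EX\ge\int_0^\infty E\big[e^{-\nu(A_x)};\ 0\notin A_x\big]dx-\sqrt{2/\pi}\,\big(\sqrt S-\sqrt T\big).\tag{12}$$

Now let $\mu$ be admissible with intensity one, and define the stationary process $b=-\chi'/\chi$ on $\mathbb R$. Convexity and the identity $-\chi'(t)=\int_{(t,\infty)}\chi\,d\mu$ give

$$\delta/2\le b(0)\le1+\mu(0,1],$$

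where $\delta$ is the constant for which $\mu$ is spread. Taking expectations in $db=b^2dt-d\mu$ gives $Eb(0)^2=1$. Thus $Eb(0)\le1$.

The *matched design* $\mu|_{[0,T]}+b(T)\delta_T$ has this same function $b$ on $[0,T)$. By Lemma 2(iii), its mean error tends to $EX(\mu)$. Stationarity gives

$$E\nu(A)\le E\Big[b(0)\int_{\mathbb R}1_A\big(t+1/b(0)\big)dt\Big]\le\mathrm{Leb}(A).$$

Apply Jensen's inequality given $W$ in (12), with $S=T+2/\delta$. We obtain $EX(\mu)\ge\limsup_{S\to\infty}r(S)$, where $r(S)$ is the mean error of exact evaluation at $0$ and at the points of a unit Poisson process in $[0,S]$.

By [5], the maximum of a Lévy process up to an independent exponential time of rate $q$ has the law of a sum of two terms. One is its maximum over $0$ and the unit Poisson points before that time. The other is its maximum up to an exponential time of rate $1+q$. For $W$ this gives

$$\int_0^\infty qe^{-qS}r(S)\,dS=\big(2(1+q)\big)^{-1/2}.$$

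Letting $q\to0$ proves $\kappa_1\ge2^{-1/2}$.

For (11), take $T=1$ and add $N\delta_1$ to the design $\sigma^{-2}\sum\delta_{t_i}$. By Lemma 4, $\nu$ has mass at most $(n/\sigma^2+N)^{1/2}\le N$, and we may take $S=1+1/N$. The last term in (12) is at most $1/(\sqrt{2\pi}N)$. By scaling, it suffices to bound the integral for $S=1$.

Let $w=2(W(0)-W^*)(W(1)-W^*)$ and $d\tilde P=w\,dP$. By the meander density in Sect. 3, $\tilde P$ is a probability measure. Under it the minimizer is uniform, and the path seen from the minimizer is $R$. Each side of $R$ spends expected time $x^2$ below level $x$, so $\tilde E\nu(A_x)\le2Nx^2$. Also, with $\gamma_E$ denoting Euler's constant,

$$\tilde E\log w=\log2-1+2E\log R(1)=1-\gamma_E.$$

Jensen's inequality gives

$$Ee^{-\nu(A_x)}=\tilde Ee^{-\log w-\nu(A_x)}\ge e^{\gamma_E-1-2Nx^2}.$$

Finally, $P(0\in A_x)\le\sqrt{2/\pi}\,x$. Integrate over $0\le x\le N^{-1/2}$. Since $e^{\gamma_E-1}\int_0^1e^{-2y^2}dy>0.39$ and $2/\sqrt{2\pi}<0.8$, we obtain (11). □

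**Lemma 4** *Suppose that $\mu\{T\}>0$. On $[0,T)$ put $b=-\chi'/\chi$ and $\tau(t)=t+1/b(t)$. Then $\tau$ is nondecreasing, $\tau\le T+1/\mu\{T\}$, and $\int_0^Tb^2\le\mu[0,T]$. If $W$ is a Wiener process, then the process $m$ has the same law as*

$$\tilde m(t)=\int_0^tW(\tau(u))\,b(u)\exp\Big(-\int_u^tb\Big)du.\tag{13}$$

*Proof* The number $\tau(t)$ is the zero of the tangent at $t$ to the positive, decreasing, convex function $\chi$. So $\tau$ is nondecreasing. The two bounds follow from $b(T-)=\mu\{T\}$ and $db=b^2dt-d\mu$.

Put $\omega=1/\chi$. Then $\tilde m(s)=\chi(s)\int_0^sW(\tau(u))\,d\omega(u)$ and $\tau\omega'=(u\omega)'$. For $t\ge s$, it follows that

$$E\,\tilde m(s)W(\tau(t))=\chi(s)\int_0^s\tau\,d\omega=s.$$

Set $\tilde G(s,t)=s-E\tilde m(s)\tilde m(t)$ for $s\le t$. Since $\tilde m'=b\,(W\circ\tau-\tilde m)$,

$$\partial_t\tilde G(s,t)=-b(t)\tilde G(s,t),\qquad\frac d{ds}\tilde G(s,s)=1-2b(s)\tilde G(s,s),\qquad\tilde G(0,0)=0.$$

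The function $G$ satisfies the same equations, so $\tilde G=G$. Thus the centered Gaussian processes $m$ and $\tilde m$ both have covariance $s\wedge t-G(s,t)$. □

For an upper bound on $\kappa_2$, take $\mu=\mathrm{Leb}$, for which $G(s,u)=e^{-|s-u|}/2$. Minkowski's inequality gives $EM_\mu(0)^2\le3\pi/4+1/4$. The matched design has $g\le1/2$, so $X\ge m(\hat t)-f(\hat t)$ gives $E(X^-)^2\le1/4$. Hence $\kappa_2^2\le3\pi/4+1/2$, and

$$0.684<C_2\kappa_2<1.64.$$

## 6 Regular sequences

**Theorem 3** *Fix $\sigma>0$. Let the density $\psi$ be continuous on $(0,1)$ and bounded away from zero. Its regular sequence satisfies*

$$\frac{n^{1/4}}{\sqrt\sigma}\,e_{n,1}\to\gamma\int_0^1h\psi^{-1/4},\qquad\gamma=EX(\mathrm{Leb})=-\frac{\zeta(1/2)}{\sqrt2}=1.0326\ldots,$$

*where $\zeta$ is the Riemann zeta function.*

The best of these limits is $C_1\gamma\approx0.9897$, attained by the $\mathrm{Beta}(3/5,3/5)$ density. The new content relative to [7,9] is the value of $\gamma$. The number $-\zeta(1/2)$ is known as the Milne extrapolation length of the integrated Ornstein–Uhlenbeck process [11,13]. Lemma 4 leads to that process, and we derive the form of the result that we need.

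*Proof* The designs are spread and $\mu_T^*\Rightarrow\psi(U)\mathrm{Leb}$. Lemma 2(iii) and (7) give the limit, with $\gamma=EX(\mathrm{Leb})$.

For the design matched to Leb we have $b=1$ and $\tau(t)=t+1$. Let $k(du)=e^{-u}du$ on $[0,\infty)$. Then (13) reads $\tilde m=W(1)+k*\tilde W$, where $\tilde W(u)=W(u+1)-W(1)$ for $u\ge0$ and $\tilde W(u)=-W(1)$ for $u<0$. By Lemma 5 and symmetry,

$$\gamma=E\inf(k*R)=\lim_{T\to\infty}\Big(\sqrt{2T/\pi}-E\max_{[0,T]}x\Big),\tag{14}$$

where $x(t)=\int_0^te^{u-t}W(u)\,du$. The velocity $v=x'=W-x$ solves $dv=-v\,dt+dW$ with $v(0)=0$.

Let $\vartheta$ be an independent exponential time of rate $q$, and let $\vartheta_0$ be the last zero of $v$ before $\vartheta$. Then

$$\gamma=\lim_{q\to0}\Big((2q)^{-1/2}-E\max_{[0,\vartheta_0]}x\Big).$$

With $\vartheta$ in place of $\vartheta_0$, this is an average of (14). To justify the replacement, note that $v$ has no zero in $[u,t]$ with probability at most $e^{u-t}$, by a time change and the arcsine law. Hölder's inequality then bounds $\int_{\vartheta_0}^\vartheta|v|$ in $L_2$, uniformly in $q$. The two maxima differ only if $x$ attains its maximum at $\vartheta$. This has vanishing probability, since $x=W-v$ and $\max_{[0,t]}|v|/\sqrt t\to0$ in probability.

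The process $x$ is monotone between zeros of $v$. In the local time of $v$ at zero, its values up to $\vartheta_0$ form a symmetric Lévy process killed at an independent exponential time. If such a process has terminal characteristic function $\varphi$, its expected supremum is

$$-\frac1\pi\int_0^\infty\theta^{-2}\log\varphi(\theta)\,d\theta .$$

Indeed, for a process $\xi$ with killing rate $r$, Spitzer's identity [4, Chap. VI] gives the value $\int_0^\infty e^{-rt}t^{-1}E\xi_t^+\,dt$. One then uses $E\xi_t^+=\pi^{-1}\int_0^\infty(1-Ee^{i\theta\xi_t})\theta^{-2}d\theta$ and Frullani's integral.

The density of $v(t)$ at zero is $(\pi(1-e^{-2t}))^{-1/2}$. Given $v(t)=0$, the variable $x(t)$ is centered normal with variance $t-2\tanh(t/2)$. Put $s=\theta^2/2$ and

$$H(\alpha,s)=\alpha\int_0^\infty\frac{e^{-\alpha t+2s\tanh(t/2)}}{\sqrt{1-e^{-2t}}}\,dt .$$

The last-exit decomposition gives

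$$\varphi(\theta)=\frac q{q+s}\,\frac{H(q+s,s)}{H(q,0)}.$$

Since $(2q)^{-1/2}=\pi^{-1}\int_0^\infty\theta^{-2}\log(1+s/q)\,d\theta$, we conclude that

$$\gamma=\lim_{q\to0}\frac1\pi\int_0^\infty\theta^{-2}\log\frac{H(q+s,s)}{H(q,0)}\,d\theta=\frac1\pi\int_0^\infty\theta^{-2}\log H(s,s)\,d\theta.\tag{15}$$

The last step is dominated convergence. Subtracting $e^{2s-\alpha t}$ from the integrand shows that $H$ extends smoothly to $\alpha=0$, with $H(0,0)=1$. Also, $1\le H(q+s,s)\le c(1+s)$ for $q\le1$. Lemma 6 evaluates (15). □

**Lemma 5** *Let $k$ be a probability measure on $[0,\infty)$ with exponentially decaying tails. Extend a Wiener process $W$ to $u<0$ so that $|W(u)|\le\Xi(1+|u|)$ there, with $\Xi$ integrable. Then*

$$E\min_{[0,T]}(k*W)+\sqrt{2T/\pi}\to E\inf_{\mathbb R}(k*R).$$

*If the minimum is restricted to a lattice $d\mathbb Z$, the limit is $E\min_{d(\mathbb Z+\Theta)}(k*R)$, where $\Theta$ is independent and uniform on $[0,1]$.*

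*Proof* First extend $W$ by zero, and let $W^*$ be its minimum on $[0,T]$, attained at $t^*$. Then $k*W-W^*=k*(W-W^*)\ge0$. Seen from $t^*$, this process converges locally to $k*R$, and the phase of the lattice becomes uniform and independent of $R$.

Choose $l$ with $k[0,l]\ge1/2$. At distance at least $L$ from $t^*$, the process is at least half the minimum of $W-W^*$ at distance at least $L-l$. By (6), the minimum therefore localizes near $t^*$. Again by (6), the value at a nearest allowed point has bounded second moment. The expectations thus converge.

Any other extension changes $k*W(t)$ by at most $c\,\Xi e^{-t/c}$. The minimizers tend to infinity in probability, so dominated convergence shows that the limit is unchanged. □

**Lemma 6** *The right side of (15) equals $-\zeta(1/2)/\sqrt2$.*

*Proof* Let $D_\nu$ be the parabolic cylinder function [14, Chap. 12]. For $s>0$,

$$\int_0^\infty\frac{e^{-st-(z^2/2)\tanh(t/2)}}{\sqrt{1-e^{-2t}}}\,dt=\Gamma(s)D_{-s}(z)D_{-s}(-z).$$

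For real $z$, both sides are $\sqrt{2\pi}$ times the diagonal Green function of $-d^2/dz^2+z^2/4-1/2+s$, the left side by Mehler's formula. Both are entire in $z$. Put $Q(w)=D_{w^2}(2w)$ and

$$u(w)=\log|Q(w)|+\mathrm{Re}\big(w^2/2-w^2\log w\big),\qquad\mathrm{Re}\,w\ge0.$$

Taking $z=2i\sqrt s$ gives

$$\log H(s,s)=\log\big(\Gamma(1+s)s^{-s}e^s\big)+2u(i\sqrt s).\tag{16}$$

We show that the last term contributes nothing to (15).

The representation

$$D_\nu(z)=\frac{e^{z^2/4}}{i\sqrt{2\pi}}\int_{1-i\infty}^{1+i\infty}e^{-zt+t^2/2}t^\nu\,dt$$

shows that $Q$ is entire of order at most two. Also $Q(w)=1+O(w^2)$ near zero. If $Q(w)=0$, then $y(x)=D_{w^2}(2w+x)$ vanishes at $0$, decays rapidly, and solves $y''=(x^2/4-1/2+wx)y$. Hence

$$w\int_0^\infty x|y|^2dx=-\int_0^\infty|y'+xy/2|^2dx,$$

so all zeros of $Q$ are real and negative. Thus $u$ is harmonic in the right half-plane. Hadamard's factorization gives $|u(w)|\le c(1+|w|^{5/2})$ there. By (16), Stirling's formula and the bounds on $H$, we have $|u(iy)|\le c\log(2+|y|)$.

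Subtract from $u$ the Poisson integral of its boundary values. By reflection and Liouville's theorem, the difference is a harmonic polynomial of degree at most two. It is odd in $\mathrm{Re}\,w$ and even in $\mathrm{Im}\,w$, so it is a multiple of $\mathrm{Re}\,w$.

The Plancherel–Rotach formula at the turning point [17, Theorem 8.22.9] gives $D_j(2\sqrt j)\sim c\sqrt{j!}\,j^{-1/12}$ for integers $j\to\infty$. So $u(\sqrt j)=O(\log j)$, and the multiple is zero. For $x>0$ we therefore have

$$\frac{u(x)}x=\frac2\pi\int_0^\infty\frac{u(iy)}{x^2+y^2}\,dy.$$

Since $u(w)=O(|w|^2\log(1/|w|))$ near zero, letting $x\to0$ gives $\int_0^\infty y^{-2}u(iy)\,dy=0$.

For the first term in (16), integration by parts yields

$$\frac1{\pi\sqrt2}\int_0^\infty\Big(\frac{\Gamma'(1+s)}{\Gamma(1+s)}-\log s\Big)s^{-1/2}\,ds .$$

The integral equals $-\pi\zeta(1/2)$ by Kloosterman's formula [18, Sect. 2.9]. □

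## 7 Repeated evaluations

**Theorem 4** *We have $\kappa_1<\gamma$. For fixed $\sigma>0$, no regular sequence is asymptotically optimal for the mean error. There are algorithms with $O(\sqrt n)$ distinct points for which*

$$\limsup_{n\to\infty}\frac{n^{1/4}}{\sqrt\sigma}\,e_{n,1}<C_1\gamma.$$

We replace Lebesgue measure by atoms on a fine lattice, with spacing about $\varepsilon$. Averaging the process (13) over the phase of the lattice costs at most $O(\varepsilon^2)$. Since the minimum is concave, Jensen's inequality gives a gain in return. Along a sequence of spacings, this gain is at least of order $\varepsilon^{3/2}$. The argument does not give a numerical value for $\gamma-\kappa_1$.

*Proof* Let $0<\varepsilon\le1/8$, $r=e^{-\varepsilon}$ and $d=2\sinh(\varepsilon/2)$. Let $\mu$ have atoms of mass $d$ on $d(\mathbb Z+\Theta)$. This measure is admissible with intensity one.

For phase zero, $\chi(jd)=r^j$, because $r+r^{-1}-2=d^2$. For the matched design, (13) becomes

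$$\tilde m((j+1)d)=r\,\tilde m(jd)+(1-r)\,W\Big(jd+\frac d{1-r}\Big).$$

Shift $W$ as in the proof of Theorem 3. Lemmas 2(iii) and 5 and Brownian scaling then give

$$EX(\mu)\le\sqrt{d/\varepsilon}\;E\min_{\varepsilon(\mathbb Z+\Theta)}V,\qquad V(t)=(1-r)\sum_{j\ge0}r^jR(t-j\varepsilon).\tag{17}$$

Define

$$Y(t)=\frac1\varepsilon\int_{t-\varepsilon}^tV,\qquad\Delta=\inf Y-E\Big[\min_{\varepsilon(\mathbb Z+\Theta)}V\ \Big|\ R\Big].$$

Each interval $[t-\varepsilon,t)$ contains one uniformly distributed lattice point, so $\Delta\ge0$. Also $Y=k_\varepsilon*R$, where the density $k_\varepsilon$ equals the mean of $e^{-u}$ on each cell $[j\varepsilon,(j+1)\varepsilon)$, $j\ge0$.

Let $W$ be a two-sided Wiener process. The derivative of $k_\varepsilon*W$ is stationary. Its covariance $K$ is the linear interpolant of $K(0)e^{-|u|}$ on $\varepsilon\mathbb Z$, and $\int_0^\infty K=1/2$. For $u\ge0$,

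$$e^{-u}\le K(u)/K(0)\le(1+\varepsilon^2)e^{-u}.$$

With $\lambda=(1+\varepsilon^2)^{-1}$, this gives $K(t)\ge\lambda\int_t^\infty K$, and hence $\int_t^\infty K\le e^{-\lambda t}/2$. An increment of $k_\varepsilon*W$ over time $t$ therefore has variance

$$t-2\int_0^t\int_s^\infty K(u)\,du\,ds\ge t-\int_0^te^{-\lambda s}ds.$$

The right side is the corresponding variance for the kernel $\lambda e^{-\lambda u}$. By the Sudakov–Fernique inequality [1, Theorem 2.2.3], a centered Gaussian process with larger increment variances has a smaller expected minimum. Lemma 5, (14) and scaling now give

$$E\inf Y\le\gamma\sqrt{1+\varepsilon^2}.$$

Since $d/\varepsilon=1+O(\varepsilon^2)$, (17) and Lemma 7 show that, along a sequence $\varepsilon\to0$,

$$\kappa_1\le EX(\mu)\le\gamma-c\,\varepsilon^{3/2}+O(\varepsilon^2).$$

Thus $\kappa_1<\gamma$.

By Theorem 1, an asymptotically optimal regular sequence would have the $\mathrm{Beta}(3/5,3/5)$ density. Theorem 3 would then give it the limit $C_1\gamma>C_1\kappa_1$, a contradiction. Finally, apply the construction in Theorem 1 to a lattice $\mu$ with $EX(\mu)<\gamma$. For large $n$ the mass of $\tilde\mu_T$ is always below $2T$, and $\tilde\mu_T$ has $O(T)=O(\sqrt n)$ atoms. This gives the required algorithms. □

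**Lemma 7** *There are $c>0$ and a sequence $\varepsilon\to0$ along which $E\Delta\ge c\,\varepsilon^{3/2}$.*

*Proof* Let $F(t)=\int_0^\infty e^{-u}R(t-u)\,du$, and let $\hat s$ be its first minimizer. Since $F'=R-F$, we have $R(\hat s)=F(\hat s)>0$. Put $I=[\hat s-4\varepsilon,\hat s+4\varepsilon]$. We first find constants $L,M$ and a sequence $\varepsilon\to0$ for which the following hold together with probability at least $1/2$:

(a) $|\hat s|\le L$, and $R\ge1/L$ on $I$;

(b) the oscillation of $R$ on $I$ is at most $M\sqrt\varepsilon$;

(c) $Y\le\inf Y+M\varepsilon^{3/2}$ on $I$.

Choose $L$ so that (a) has probability at least $0.9$ for all small $\varepsilon$.

For (b), write $R=|B|$, with $B$ a two-sided Wiener process in $\mathbb R^3$. Fix $J$ and $t\in2^{-J}\mathbb Z$. For $1\le j<J$, let $\omega_j(t)$ be the sum of the oscillations of $B$ on the two intervals where $2^{-j-1}\le|u-t|\le2^{-j}$. Let $\omega_J(t)$ be its oscillation on $|u-t|\le2^{-J}$. The variables $2^{j/2}\omega_j(t)$ are independent and have bounded exponential moments. Their sum $\Sigma(t)$ thus satisfies $Ee^{\Sigma(t)}\le c^J$. By Jensen's inequality, its maximum over the grid points in $[-L-1,L+1]$ has expectation at most $c_LJ$.

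The oscillation $\Omega_j(t)$ of $R$ on $|u-t|\le2^{-j}$ is at most $\sum_{i\ge j}\omega_i(t)$. Hence $\sum_j2^{j/2}\Omega_j(t)\le4\Sigma(t)$. Take $t$ to be the grid point nearest $\hat s$. Then some $j\in[J/2,J]$ satisfies

$$E\big[2^{j/2}\Omega_j(t);\ |\hat s|\le L\big]\le8c_L.$$

Take $\varepsilon=2^{-j-3}$. By Markov's inequality, (a) and (b) hold with probability at least $0.8$ for all large $J$, with $M$ independent of $J$.

For (c), note that (b), $F'=R-F$ and $F'(\hat s)=0$ give $F\le\inf F+8M\varepsilon^{3/2}$ on $I$. On each cell, $k_\varepsilon(u)-e^{-u}$ integrates to zero and is at most $c\,\varepsilon e^{-u}$ in absolute value. Therefore

$$|Y(t)-F(t)|\le c\,\varepsilon\int_{-\infty}^te^{s-t}\operatorname*{osc}_{[s-\varepsilon,s+\varepsilon]}R\;ds .$$

On any bounded interval, the supremum of the right side has expectation $O(\varepsilon^{3/2})$. Moreover, $Y(0)\le eF(0)$ and $Y(t)\ge\frac12\min_{[t-2,t]}R$. So the minimizers of $Y$ lie in a random bounded interval that does not depend on $\varepsilon$. After increasing $M$, we obtain (a)–(c) with probability at least $1/2$.

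We now perturb the path near $\hat s$. Let $E_i$ be the event that (a)–(c) hold and $\hat s\in[i\varepsilon,(i+1)\varepsilon)$. Fix a smooth function $\beta\le0$ supported in $[0,\frac12]\cup[\frac32,2]$, with integral $-1$ on each of these intervals. Put

$$\beta_i(t)=3M\varepsilon^{3/2}\beta(t/\varepsilon-i),\qquad\eta_i(t)=\frac{\beta_i(t)-r\beta_i(t-\varepsilon)}{1-r}.$$

Adding $\eta_i$ to $R$ adds $\beta_i$ to $V$. It changes $Y$ only on $I_i=[i\varepsilon,(i+3)\varepsilon]$. It lowers $Y$ by at most $3M\varepsilon^{3/2}$, with equality at $(i+1)\varepsilon$. On $E_i$, (c) shows that every minimizer of the new $Y$ lies in $I_i$.

The set $\varepsilon\big(i+([0,\frac12)\cup[\frac32,2))\big)$ contains one uniformly distributed lattice point. The average of $V$ over this set is

$$Y\big((i+1)\varepsilon\big)-Y\big((i+\tfrac32)\varepsilon\big)+Y\big((i+2)\varepsilon\big).$$

On $E_i$, this is at most $\inf Y+2M\varepsilon^{3/2}$ before the shift, and the shift lowers it by $6M\varepsilon^{3/2}$. Since $\inf Y$ falls by at most $3M\varepsilon^{3/2}$,

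$$\Delta(R+\eta_i)\ge M\varepsilon^{3/2}\quad\text{on }E_i.$$

If $E_i$ is nonempty, then $I_i$ avoids zero by (a). Given the path outside $I_i$, the process $R$ on $I_i$ is a Brownian bridge conditioned to stay positive. We have $\eta_i=O(\varepsilon^{1/2})$, $\eta_i'=O(\varepsilon^{-1/2})$ and $\eta_i''=O(\varepsilon^{-3/2})$. By (a), $R+\eta_i$ is positive on $I_i$ when $E_i$ occurs and $\varepsilon$ is small. By (b), the Cameron–Martin factor

$$\exp\Big(\int\eta_i''(u)\big(R(u)-R(i\varepsilon)\big)du-\tfrac12\int\eta_i'^2\Big)$$

is bounded below on $E_i$, uniformly in $i$ and $\varepsilon$. Consequently,

$$E\big[\Delta;\ \text{the first minimizer of }Y\text{ lies in }I_i\big]\ge c\,\varepsilon^{3/2}P(E_i).$$

Each point lies in at most four of the $I_i$, and $\sum_iP(E_i)\ge1/2$. Summing over $i$ proves the lemma. □
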